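# A Second-Order Local Minimax Characterization of Nonsmooth Saddle Critical Points for Continuous Peak Selections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $J$ be locally Lipschitz on a reflexive Banach space and let $p$ be a peak selection with respect to a subspace $L$. Yao and Zhou proved that a local minimizer $v$ of $J\circ p$ gives a Clarke critical point $p(v)$, provided $p$ is continuous at $v$ and $p(v)\notin L$. We strengthen this conclusion to second order. The Banach space and the dimension of $L$ are arbitrary, and $J$ need only be lower semicontinuous. We require $p$ to be continuous near $v$; a $C^\infty$ example shows that continuity at $v$ is not enough. The conclusion is an approximate condition on second-order subjets, valid on arbitrarily large finite-dimensional subspaces. For finite-dimensional $L$ it bounds the number of kink directions plus the Morse index by $\dim L+1$, which is sharp. For the $q$-Laplacian ($q\ge2$, dimension at least two) with a nondecreasing subcritical nonlinearity and a finite-dimensional $L$ of $C^1$ functions, such local minimax points satisfy an index bound with a free boundary term. They also solve the equation with one-sided values of the nonlinearity, and not only the differential inclusion.

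**Keywords.** Local minimax characterization, nonsmooth critical points, Morse index, subjets

**AMS subject classifications.** 58E05, 49J52, 35J92, 35R35

## 1 Introduction

Let $B$ be a real Banach space with dual $B^*$. If $J$ is Lipschitz near $u\in B$, its generalized directional derivative and generalized gradient in the sense of Clarke [4] are
$$J^0(u;d)=\limsup_{w\to u,\ s\downarrow0}\frac{J(w+sd)-J(w)}{s},\qquad \partial J(u)=\{\zeta\in B^*:\zeta\le J^0(u;\cdot)\}.$$
Following Chang [3], $u$ is called critical if $0\in\partial J(u)$.

The local minimax method of Li and Zhou [17] finds saddle points in two stages. It maximizes $J$ locally on the span of a fixed subspace $L$ and a direction $v$, obtaining a peak $p(v)$, and then minimizes $J(p(v))$ locally in $v$. Yao and Zhou [25, Theorems 2.1 and 2.2] justified this for locally Lipschitz functionals on reflexive spaces. They showed that if $p$ is continuous at a local minimizer $v$ and $p(v)\notin L$, then $0\in\partial J(p(v))$.

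Later work includes convergence theorems for local minimax algorithms [19, 24], nonsmooth Nehari methods [7, 10] and level set methods for nonsmooth mountain passes [16]. For nonsmooth functionals the conclusions are of first order, as are those of the minimax principles based on the weak slope [5].

For smooth functionals one also knows how unstable a minimax point can be: its Morse index is bounded by the dimension used in the maximization. See Lazer and Solimini [15], Fang and Ghoussoub [9], and, for the local minimax method, Zhou [26]. Such bounds are also known for special nonsmooth classes, such as quasilinear integral functionals [13]. We are not aware of one for general locally Lipschitz functionals.

The form of the bound is suggested by the Morse theory of min-type functions [11]. At a nondegenerate critical point of $\min\{J_0,\dots,J_r\}$ where all the smooth functions $J_i$ are active, a convex combination $\sum\lambda_iJ_i'$ vanishes. The index is $r$ plus the index of $\sum\lambda_iJ_i''$ on the subspace where the $J_i'$ coincide.

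Theorem 2.1 shows that an approximate version of this structure is present at local minimax points of every lower semicontinuous functional, provided $p$ is continuous near $v$ and $p(v)\notin L$. Subjets on finite-dimensional subspaces take the place of the pairs $(J_i',J_i'')$. If $\dim L<\infty$, the total index is at most $\dim L+1$. If $\dim L=\infty$, the theorem gives a bound relative to the span of $L$ and $v$. No reflexivity, nondegeneracy, Palais–Smale or Fredholm condition is assumed.

Section 2.1 contains two finite-dimensional lemmas, and Section 2.2 proves the characterization. Section 3 shows that the bound is sharp and that continuity of $p$ at $v$ alone does not suffice. Section 4 treats the Dirichlet problem
$$-\Delta_qu=f(u)+b(x)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{1.1}$$
where $f$ is nondecreasing and may be discontinuous. At a Clarke critical point, $-\Delta_qu-b$ may take values strictly inside a jump of $f$. Under the hypotheses of Theorem 4.1, the second-order condition excludes this.

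### 1.1 Some Definitions and Preliminaries

Let $B=L\oplus L'$ with closed subspaces $L,L'$, and let $\mathcal P$ be the projection onto $L'$ along $L$. Write $S_{L'}$ for the unit sphere of $L'$, and $[L,v]=L\oplus\mathbb Rv$ for $v\in S_{L'}$.

**Definition 1.1** ([17, 25]). A *local peak selection* of $J$ at $v\in S_{L'}$ is a map $p$, defined near $v$ in $S_{L'}$, such that each $p(v')$ is a local maximum point of $J$ in $[L,v']$.

**Definition 1.2** ([6]). Let $F$ be finite-dimensional and let $f:F\to\mathbb R\cup\{+\infty\}$ be finite at $w$. A *subjet* of $f$ at $w$ is a pair $(\zeta,X)$, with $\zeta\in F^*$ and $X$ a symmetric bilinear form, such that
$$f(w+h)\ge f(w)+\langle\zeta,h\rangle+\tfrac12X(h,h)+o(\|h\|^2).$$

In the rest of this section and in Section 2.1, $F$ is a Euclidean space with norm $|\cdot|$, identified with its dual. A $C^1$ function is *twice differentiable* at a point if its gradient is differentiable there.

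**Lemma 1.1** ([22], in particular Corollary 3.47). *Let $f:F\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous with nonempty bounded domain. Its convex envelope*
$$\phi(z)=\inf\Big\{\sum\lambda_if(w_i):\lambda_i>0,\ \sum\lambda_i=1,\ \sum\lambda_iw_i=z\Big\}$$
*is proper and lower semicontinuous, and the infimum is attained when finite. For $\mu>0$, the function $e(y)=\min_z\{\phi(z)+|y-z|^2/(2\mu)\}$ is convex with Lipschitz gradient. The minimizer $z$ satisfies $\nabla e(y)=(y-z)/\mu\in\partial\phi(z)$.*

**Lemma 1.2** (theorem on sums, [6, Theorem 3.2]). *Let $f_i:F\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $w_i$, $0\le i\le r$. Let $\mathcal B$ be a symmetric bilinear form on $F^{r+1}$. Suppose that for all small $d=(d_0,\dots,d_r)$,*
$$\sum\big(f_i(w_i+d_i)-f_i(w_i)\big)\ge\sum\langle\zeta_i,d_i\rangle+\tfrac12\mathcal B(d,d).$$
*Then for each $\delta>0$ there are subjets $(\zeta_i',X_i)$ of $f_i$ at points $w_i'$ such that $(w_i',f_i(w_i'),\zeta_i')$ is within $\delta$ of $(w_i,f_i(w_i),\zeta_i)$ and*
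$$\sum X_i(d_i,d_i)\ge\mathcal B(d,d)-\delta|d|^2\quad\text{for all }d.$$

The statement in [6] is for finite-valued functions. Replacing $f_i$ by $\min\{f_i,f_i(w_i)+1\}$ gives the version above.

**Lemma 1.3** ([8, Chapter 3]). *A locally Lipschitz map between Euclidean spaces is differentiable a.e., and its derivative vanishes a.e. on its zero set. A locally Lipschitz map $\Psi:\mathbb R^N\to\mathbb R^N$ sends null sets, and the set $\{\det D\Psi=0\}$, to null sets.*

Let $D$ be a closed ball, for some norm, in a $k$-dimensional subspace of $F$, $k\ge1$, and let $\partial D$ be its relative boundary. Let $\Gamma$ be the set of continuous maps $D\to F$ equal to the identity on $\partial D$. For continuous $H:F\to\mathbb R$ put
$$m(H)=\inf_{\gamma\in\Gamma}\max_DH\circ\gamma .$$

**Lemma 1.4.** *Let $H\in C^\infty(F)$ tend to $+\infty$ at infinity, with $m(H)>\max_{\partial D}H$. If all critical points at level $m(H)$ are nondegenerate, then there is one with Morse index at most $k$.*

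*Proof.* Otherwise, by [20, §3], for small $\beta>0$ the set $\{H\le m(H)+\beta\}$ deformation retracts onto $\{H\le m(H)-\beta\}$ with cells of dimension greater than $k$ attached. A map in $\Gamma$ with values in the first set can then be deformed into the second while keeping $\partial D$ fixed. This contradicts the definition of $m(H)$. ∎

## 2 Second-Order Local Minimax Characterization

### 2.1 Index Estimates in Euclidean Spaces

The first lemma produces an almost critical point of low index for a function with Lipschitz gradient, and controls its location. Perturbing to a nondegenerate function is the classical approach [15]; linear perturbations are used at low regularity in [12]. The location comes from Struwe's monotonicity trick [23].

**Lemma 2.1.** *Let $G_0,N:F\to\mathbb R$ have Lipschitz gradients, with $N\ge0$ and $G_0(x)/|x|\to+\infty$ as $|x|\to\infty$. Put $G_\kappa=G_0+\kappa N$ and assume $\max_{\partial D}G_1<m(G_0)$. For each $\delta>0$ there are $\kappa\in(0,1)$ and $x\in F$ such that*

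1. *$G_\kappa$ is twice differentiable at $x$, and $G_\kappa''(x)$ is positive definite on a subspace of codimension at most $k$;*
2. *$|\nabla G_\kappa(x)|<\delta$, $\ G_\kappa(x)<m(G_1)+\delta$ and $N(x)<m(G_1)-m(G_0)+\delta$.*

*Proof.* For $\theta=(\kappa,\xi)$ with $0\le\kappa\le1$ and $|\xi|\le1$, put $H_\theta=G_\kappa-\langle\xi,\cdot\rangle$ and $M(\theta)=m(H_\theta)$. The sets $\{H_\theta\le M(\theta)+1\}$ lie in one compact set, so $M$ is Lipschitz. Let $\Pi=(0,1)\times\{|\xi|<\delta'\}$, where $\delta'<\delta$ is so small that for $\theta\in\Pi$:

- $\max_{\partial D}H_\theta<M(\theta)$;
- $M(1,\xi)-M(0,\xi)<m(G_1)-m(G_0)+\delta$;
- $H_\theta(x)=M(\theta)$ implies $G_\kappa(x)<m(G_1)+\delta$.

Define the locally Lipschitz map $\Psi(\kappa,x)=(\kappa,\nabla G_\kappa(x))$. On the open set $\Psi^{-1}(\Pi)$ define the locally Lipschitz function
$$\psi(\kappa,x)=H_{\Psi(\kappa,x)}(x)-M(\Psi(\kappa,x)).$$
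The points of $\Psi^{-1}(\theta)$ correspond to the critical points of $H_\theta$. By Lemma 1.3, almost every $\theta\in\Pi$ is *good* in the following sense: $M$ is differentiable at $\theta$, $D\Psi$ exists and is invertible at every point of $\Psi^{-1}(\theta)$, and $D\psi=0$ at those points of $\Psi^{-1}(\theta)$ where $\psi=0$.

Let $\theta$ be good and let $x$ be a critical point of $H_\theta$ at level $M(\theta)$. Since $\nabla H_\theta(x)=0$, the chain rule gives
$$0=D\psi(\kappa,x)=\big(D_\theta H_\theta(x)-DM(\theta)\big)D\Psi(\kappa,x).$$
Hence
$$N(x)=\partial_\kappa M(\theta).\tag{2.1}$$
By Fubini's theorem there is $\xi$ such that $(\kappa,\xi)$ is good for a.e. $\kappa$. Since $\int_0^1\partial_\kappa M\,d\kappa=M(1,\xi)-M(0,\xi)$, we can fix a good $\theta$ with $\partial_\kappa M(\theta)<m(G_1)-m(G_0)+\delta$. In view of (2.1), it remains to find a critical point of $H=H_\theta$ at level $m(H)$ with index at most $k$.

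At each of its critical points, $H$ is twice differentiable with invertible Hessian. So these points are isolated, and finitely many lie in the compact set $S=\{H\le m(H)+1\}$. Let $x$ be one of them and let $T$ be the second-order Taylor polynomial of $H$ at $x$. Near $x$ replace $H$ by
$$H+\chi(|\cdot-x|/s)(T-H),$$
where $\chi$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. For $|d|\le2s$ the new gradient at $x+d$ is $H''(x)d+o(|d|)$, uniformly as $s\to0$. Thus no new critical point appears for small $s$.

Do this at each critical point in $S$, and then mollify with a radial kernel at a sufficiently small scale. Near these points, mollification only adds a constant. On the rest of $S$ the gradient remains nonzero. Since $\nabla H$ is Lipschitz, we obtain smooth functions $\hat H$, arbitrarily close to $H$ uniformly on $F$, whose critical points in $S$ and Hessians at those points are those of $H$.

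Lemma 1.4 applies to $\hat H$. It gives a critical point $x\in S$ of $H$ with index at most $k$ and $|H(x)-m(H)|\le2\sup|\hat H-H|$. There are finitely many candidates, so $H(x)=m(H)$ once $\hat H$ is close enough to $H$. ∎

The second lemma transfers such information from a regularization back to the original function. The regularization is that of Lasry and Lions [14]. Applying the theorem on sums to a convex envelope follows Alvarez, Lasry and Lions [1].

**Lemma 2.2.** *Let $f:F\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous with nonempty bounded domain, let $\|\cdot\|\le|\cdot|$ be a second norm, and let $0<\mu<1$. There is $g:F\to\mathbb R$ with Lipschitz gradient such that*
$$\min_w\Big\{f(w)+\frac{|x-w|^2}{4\mu}\Big\}\le g(x)\le f(x)\qquad(x\in F),\tag{2.2}$$
*and with the following property.*

*Suppose $g$ is twice differentiable at $x$, $0<\sigma<1$, and $g''(x)(h,h)\ge-\sigma\|h\|^2$ on a subspace $W_0$. Then for every $\delta>0$ there are subjets $(\zeta_i,X_i)$ of $f$ at points $w_i$, $0\le i\le r$, positive weights $\lambda_i$ with sum $1$, and a subspace $W$ with $\dim W=\dim W_0$, such that*

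1. *$f(w_i)+|w_i-x|^2/(8\mu)<g(x)+2\mu|\nabla g(x)|^2+\mu$;*
2. *the $\zeta_i$ are affinely independent and $|\sum\lambda_i\zeta_i-\nabla g(x)|<\delta$;*
3. *the $\zeta_i$ coincide on $W$, and $\sum\lambda_iX_i(h,h)\ge-3\sigma\|h\|^2$ for $h\in W$.*

*Proof.* Let $\phi$ be the convex envelope of $f+|\cdot|^2/(2\mu)$, with $e$ as in Lemma 1.1. Put $\hat f=\phi-|\cdot|^2/(2\mu)$. On its domain,
$$\hat f(z)=\min\sum\lambda_i\Big(f(w_i)+\frac{|w_i-z|^2}{2\mu}\Big),\tag{2.3}$$
where the minimum is over convex combinations $z=\sum\lambda_iw_i$. Define
$$g(x)=\min_z\Big\{\hat f(z)+\frac{|x-z|^2}{\mu}\Big\}=e(2x)-\frac{|x|^2}{\mu}.$$
Then $\nabla g$ is Lipschitz and $g\le\hat f\le f$. The lower bound in (2.2) follows from (2.3) and $|w_i-x|^2\le2|w_i-z|^2+2|z-x|^2$.

Let $x$ be as in the statement. Put $\xi=\nabla g(x)$ and $A=g''(x)$, and let $z$ be the minimizer defining $g(x)$. By Lemma 1.1,
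$$z=x-\mu\xi/2,\qquad \eta:=\nabla e(2x)=z/\mu+\xi\in\partial\phi(z).$$
The affine function $\ell(w)=\phi(z)+\langle\eta,w-z\rangle$ lies below $f+|\cdot|^2/(2\mu)$ and agrees with it at each point of an optimal combination in (2.3). By Carathéodory's theorem we may take such a combination $z=\sum_{i=0}^r\lambda_i\bar w_i$ with affinely independent points and positive weights. The contact identities read
$$f(\bar w_i)+\frac{|\bar w_i-z|^2}{2\mu}=\hat f(z)+\langle\xi,\bar w_i-z\rangle .$$
Since $\hat f(z)\le g(x)$, Young's inequality gives $f(\bar w_i)+|\bar w_i-z|^2/(4\mu)\le g(x)+\mu|\xi|^2$. As $|x-z|=\mu|\xi|/2$, the points $\bar w_i$ satisfy the strict inequality (1).

Let $V=\operatorname{span}\{\bar w_i-\bar w_0\}$. We have $\phi=\ell$ on the simplex with vertices $\bar w_i$. Hence $e(2x+d)\le e(2x)+\langle\eta,d\rangle$ for small $d\in V$, and convexity gives equality. The positive semidefinite operator $e''(2x)$ therefore vanishes on $V$, so $Ad=-(2/\mu)d$ for $d\in V$.

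Write $h\in W_0$ as $h_1+h_2$ with $h_1\in V^\perp$ and $h_2\in V$. Then
$$A(h_1,h_1)-\frac2\mu|h_2|^2=A(h,h)\ge-2\sigma\|h_1\|^2-2\sigma|h_2|^2 .$$
Since $\sigma<1<1/\mu$, the map $h\mapsto h_1$ is injective on $W_0$. Its image $W_1\subset V^\perp$ satisfies
$$A(h,h)\ge-2\sigma\|h\|^2\qquad(h\in W_1).\tag{2.4}$$

Fix $\beta>0$. By the definition of $g$, for small $d$,
$$\hat f(z+d)-\hat f(z)\ge g(x+d)-g(x)\ge\langle\xi,d\rangle+\tfrac12(A-\beta I)(d,d).$$
Apply (2.3) to the points $\bar w_i+d_i$, and put $\bar d=\sum\lambda_id_i$ and $\bar\zeta_i=\xi+(z-\bar w_i)/\mu$. For small $d_i$ we obtain
$$\sum\lambda_i\big(f(\bar w_i+d_i)-f(\bar w_i)\big)\ge\sum\lambda_i\langle\bar\zeta_i,d_i\rangle+\tfrac12(A-\beta I)(\bar d,\bar d)-\frac1{2\mu}\sum\lambda_i|d_i-\bar d|^2 .$$
Now apply Lemma 1.2 to the functions $\lambda_if$, and evaluate its conclusion at $d_0=\dots=d_r$. This gives subjets $(\zeta_i,X_i)$ of $f$ at points $w_i$ such that $(w_i,f(w_i),\zeta_i)$ is within $\beta$ of $(\bar w_i,f(\bar w_i),\bar\zeta_i)$ and
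$$\sum\lambda_iX_i\ge A-2\beta I.\tag{2.5}$$

The $\bar\zeta_i$ are affinely independent, their differences span $V$, and $\sum\lambda_i\bar\zeta_i=\xi$. So (1) and (2) hold for small $\beta$, and $V_\beta=\operatorname{span}\{\zeta_i-\zeta_0\}$ tends to $V$ as $\beta\to0$. Let $W$ be the orthogonal projection of $W_1$ onto $V_\beta^\perp$. On $W_1$ this projection tends to the identity. For small $\beta$ we thus have $\dim W=\dim W_0$, and (3) follows from (2.4) and (2.5). ∎

### 2.2 Local Minimax Characterization in Banach Spaces

**Theorem 2.1.** *Let $B=L\oplus L'$ be a Banach space and let $J:B\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. Let $p$ be a local peak selection at $v\in S_{L'}$, and put $u=p(v)$ and $Y=[L,v]$. Assume that*

- *$p$ is continuous in a neighborhood of $v$, $u\notin L$ and $J(u)<\infty$;*
- *$v$ is a local minimizer of $J\circ p$ on $S_{L'}$.*

*Then for every $\varepsilon>0$ and every finite-dimensional subspace $F_0\subset B$ there is a finite-dimensional subspace $F$, with $u\in F$ and $F_0\subset F\subset F_0+Y$, for which the following holds. There are subjets $(\zeta_i,X_i)$ of $J|_F$ at points $w_i\in F$, $0\le i\le r$, positive weights $\lambda_i$ with sum $1$, and a subspace $W\subset F$, such that*

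1. *$\|w_i-u\|<\varepsilon$ and $|J(w_i)-J(u)|<\varepsilon$;*
2. *the $\zeta_i$ are affinely independent and $\|\sum\lambda_i\zeta_i\|_{F^*}<\varepsilon$;*
3. *the $\zeta_i$ coincide on $W$, and $\sum\lambda_iX_i(h,h)\ge-\varepsilon\|h\|^2$ for all $h\in W$;*
4. *$\dim F-\dim W\le\dim(F\cap Y)$.*

*If $\dim L<\infty$, one can take $F=F_0+Y$, and the bound in (4) is $\dim L+1$.*

*Proof.* We may assume $\varepsilon<1$. Put $c=J(u)$ and write $\mathcal Pu=tv$, where $t\ne0$.

*Step 1: coordinates near $u$.* Choose $v^*\in B^*$ with $v^*|_L=0$ and $v^*(v)=1$. Then
$$Qw=w-\mathcal Pw+v^*(w)v$$
is a bounded projection onto $Y$. For $z\in[L,v']$ we have $\|z-Qz\|=\|\mathcal Pz\|\,\|v'-v^*(v')v\|$. So there is a closed neighborhood $\mathcal N$ of $v$ in $S_{L'}$ on which $p$ is continuous, $J\circ p\ge c$, and
$$\|z\|\le2\|Qz\|\qquad(z\in[L,v'],\ v'\in\mathcal N).\tag{2.6}$$

For $w\notin L$ put $\nu(w)=\operatorname{sign}(t)\mathcal Pw/\|\mathcal Pw\|$, so that $w\in[L,\nu(w)]$. Choose $R\in(0,\varepsilon)$ such that whenever $\|w-u\|\le2R$,
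$$v^*(w)/t\ge\tfrac12,\qquad\nu(w)\in\mathcal N,\qquad J(w)>c-\varepsilon,\qquad\text{and }J(w)\le c\text{ if }w\in Y.$$
Fix $\rho>0$ with $\rho+\sqrt\rho<R/2$.

*Step 2: the subspace $F$.* Let $Z=F_0+Y$ and $U=\{w\in Z:\|w-u\|\le2R\}$. The spaces $\mathcal PZ$ and $(I-Q)Z$ are finite-dimensional. Hence $C=p\big(\overline{\nu(U)}\big)$ is compact, and $J\ge c$ on $C$. Also, a suitable Euclidean norm on $(I-Q)Z$ gives a quadratic form $a$ on $Z$, depending only on $(I-Q)w$, and a constant $K$ with
$$\|(I-Q)w\|^2\le a(w)\le K\|w\|^2 .$$
Since $\mathcal Pw=v^*(w)v+(I-Q)w$, we have $\nu(w)\to v$ uniformly for $w\in U$ as $a(w)\to0$. As $C$ is bounded, there is $\Lambda>0$ such that
$$\|Q(p(\nu(w))-u)\|\le\rho/8+\Lambda a(w)\qquad(w\in U).\tag{2.7}$$
Define $\alpha>0$ by
$$\alpha\big(2(2\Lambda+1)K+2\|Q\|\big)=\varepsilon/4.\tag{2.8}$$
All these constants are fixed before $F$ is chosen.

By compactness and lower semicontinuity, there is $\tau\in(0,\rho/8)$ such that $J>c-\alpha\rho/8$ within distance $3\tau$ of $C$. A partition of unity on the compact set $QC$ gives a continuous map $\pi$ from $QC$ into a finite-dimensional subspace $Y_\tau\subset Y$, with $\|\pi(y)-y\|<\tau$. If $\dim L<\infty$, take $Y_\tau=Y$. Set
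$$F=F_0+QF_0+\mathbb Ru+Y_\tau,\qquad k=\dim(F\cap Y),\qquad D=\{y\in F\cap Y:\|y-u\|\le\rho\}.$$
Note that $QF=F\cap Y$.

*Step 3: a regularized minimax problem.* Give $F$ a Euclidean norm $|\cdot|\ge\|\cdot\|$. Mollifying $w\mapsto\|Q(w-u)\|$ with a radial kernel gives a smooth convex function $n$ on $F$ with Lipschitz gradient. It is $\|Q\|$-Lipschitz for $\|\cdot\|$, and we can arrange that
$$\|Q(w-u)\|\le n(w)\le\|Q(w-u)\|+\rho/8 .$$
Let $f=J$ on $\{w\in F:\|w-u\|\le R\}$ and $f=+\infty$ elsewhere in $F$. Thus $f>c-1$. Let $g$ be given by Lemma 2.2, and put
$$G_0=g+2\alpha(\Lambda a-n),\qquad N=\alpha(a+n),\qquad G_\kappa=G_0+\kappa N.$$
By (2.2), $G_0$ grows at least quadratically. Again by (2.2), we can fix $\mu$ so small that $3\mu<\varepsilon/2$, $4\sqrt\mu<R/2$, and, for $w\in F$,
$$G_0(w)\ge c\ \text{ if }w\notin U,\qquad g(w)\ge c-\alpha\rho/8\ \text{ if }\operatorname{dist}(w,C)<2\tau.\tag{2.9}$$
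On $D$ we have $a=0$ and $g\le c$. Therefore
$$m(G_1)\le c,\qquad\max_{\partial D}G_1\le c-\alpha\rho.\tag{2.10}$$

We claim that
$$m(G_0)\ge c-\tfrac78\alpha\rho.\tag{2.11}$$
Let $\gamma\in\Gamma$. By (2.9) we may assume $\gamma(D)\subset U$. The continuous map
$$y\longmapsto Q\gamma(y)-\pi\big(Qp(\nu(\gamma(y)))\big)$$
sends $D$ into $F\cap Y$ and equals $y-\pi(u)$ on $\partial D$. Since $\pi(u)$ lies in the relative interior of $D$, Brouwer's theorem shows that this map has a zero $y$.

Put $w=\gamma(y)$. Then $\|Q(w-p(\nu(w)))\|<\tau$. Both $w$ and $p(\nu(w))$ belong to $[L,\nu(w)]$, so (2.6) gives $\operatorname{dist}(w,C)<2\tau$. By (2.7), $n(w)\le3\rho/8+\Lambda a(w)$. Hence (2.9) yields $G_0(w)\ge c-\alpha\rho/8-3\alpha\rho/4$, which proves (2.11).

*Step 4: conclusion.* By (2.10) and (2.11), Lemma 2.1 applies. Taking $\delta$ small, we get $\kappa\in(0,1)$ and $x\in F$ with
$$\|G_\kappa'(x)\|_{F^*}<\varepsilon/4,\qquad G_\kappa(x)<c+\varepsilon/4,\qquad a(x)+n(x)<\rho .$$
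Moreover, $G_\kappa''(x)$ exists and is positive definite on a subspace $W_0$ of codimension at most $k$. The last displayed inequality gives $\|x-u\|\le\sqrt\rho+\rho<R/2$.

The perturbation
$$G_\kappa-g=\alpha\big((2\Lambda+\kappa)a-(2-\kappa)n\big)$$
is smooth. By (2.8), its value at $x$ is at least $-2\alpha\rho\ge-\varepsilon/4$, and its derivative at $x$ has $F^*$-norm at most $\varepsilon/4$. Because $n$ is convex and enters with a negative sign, its second derivative in a direction $h$ is at most $(\varepsilon/4)\|h\|^2$. Consequently
$$g(x)<c+\frac\varepsilon2,\qquad|\nabla g(x)|\le\|g'(x)\|_{F^*}<\frac\varepsilon2,\qquad g''(x)(h,h)\ge-\frac\varepsilon4\|h\|^2\quad(h\in W_0).$$

Lemma 2.2, with $\sigma=\varepsilon/4$ and a small $\delta$, now gives subjets of $f$ that satisfy (2), (3) and (4), at points with
$$f(w_i)+\frac{|w_i-x|^2}{8\mu}<c+\varepsilon .$$
Since $f>c-\varepsilon$, it follows that $|f(w_i)-c|<\varepsilon$ and $|w_i-x|<4\sqrt\mu<R/2$. Thus $\|w_i-u\|<R$, so $f=J|_F$ near $w_i$. The subjets are therefore subjets of $J|_F$, and (1) holds. ∎

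**Remark 2.1.** (a) Let $\dim L<\infty$. The subspace $T\subset F$ on which the $\zeta_i$ coincide has codimension $r$ and contains $W$. Let $\iota$ be the largest dimension of a subspace of $T$ on which $\sum\lambda_iX_i(h,h)<-\varepsilon\|h\|^2$ for $h\neq0$. Such a subspace meets $W$ only at $0$, so
$$r+\iota\le\dim L+1 .$$
Kink directions and directions of negative curvature thus share one bound. If $J$ is $C^2$, then $X_i\le J''(w_i)|_F$, and we recover the classical bound on the Morse index of $J''(u)$.

(b) For any $L$, condition (4) says that $\dim W\ge\dim\big((F_0+Y)/Y\big)$. This lower bound does not depend on how much $F_0$ had to be enlarged.

(c) If $J$ is Lipschitz near $u$, then (1) and (2) already give the conclusion of [25]. Indeed, given $d\in B$, take $F_0\ni d$. For some $i$ we have $J^0(w_i;d)\ge\langle\zeta_i,d\rangle\ge-\varepsilon\|d\|$. Upper semicontinuity of $J^0$ gives $J^0(u;d)\ge0$, so $0\in\partial J(u)$.

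(d) If $J$ is Lipschitz near $u$ and $p$ is continuous only at $v$, the first-order conclusion still holds in every Banach space, by essentially the argument of [25]. Suppose $J^0(u;d)<0$, and let $v_s$ be the normalization of $v+s\mathcal Pd/t$. Then $p(v_s)=y_s+s'd$, where $y_s\in Y$, $y_s\to u$ and $s'/s\to1$ as $s\downarrow0$. For small $s$ this gives $J(p(v_s))<J(y_s)\le J(u)$, a contradiction.

## 3 Sharpness of the Characterization

The first example shows that the bound $\dim L+1$ is attained for every division between kinks and curvature.

**Example 3.1.** Let $B=L\oplus L'$ with $k=\dim L+1<\infty$. Fix $v\in S_{L'}$, and take $v^*$ and $Q$ as above. For $0\le s\le k$, identify $Y$ with $\mathbb R^s\times\mathbb R^{k-s}$, and write $Q(w-v)=(y',y'')$ and $Qh=(h',h'')$. Choose affinely independent $a_0,\dots,a_s\in\mathbb R^s$ with sum zero, and put
$$J(w)=\min_ja_j\cdot y'-|y''|^2 .$$
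Then $J\le0$, and $p(v')=v'/v^*(v')$ is a continuous peak selection with $J\circ p=0$.

Let $F\supset Y$. Comparison with an active smooth piece shows that every subjet of $J|_F$ at $w$ satisfies, for some $j$,
$$\langle\zeta,h\rangle=a_j\cdot h'-2y''\cdot h'',\qquad X(h,h)\le-2|h''|^2 .$$
No proper face of the simplex with vertices $a_j$ contains $0$. For small $\varepsilon$, conditions (1) and (2) therefore force every $j$ to occur, so $r\ge s$. For $h\in W\cap Y$, condition (3) then gives $|h''|^2\le\varepsilon\|h\|^2/2$ and $|h'|=O(\varepsilon)|h''|$, whence $h=0$. So $W$ has codimension at least $k$.

The second example shows that Theorem 2.1 fails if $p$ is only continuous at $v$.

**Example 3.2.** Let $B=\mathbb C\times\mathbb R=\mathbb R^3$, $L=\{0\}$ and $v=(0,1)$. Put $\omega(y)=\exp(-1/y+\mathrm i/y^2)$ for $y>0$ and $\omega(y)=0$ for $y\le0$. This curve is smooth and flat at $0$. Let $J\in C^\infty(B)$ be given near $v$ by
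$$J\big((1+y)(x,1)\big)=|x|^2-2|x-\omega(y)|^2 .$$
As $y\downarrow0$, the modulus of $\omega$ changes over one full turn by a factor tending to $1$. So for small $x\ne0$ the function $|x-\omega(\cdot)|$ has a minimizer $y(x)$, with $|x-\omega(y(x))|\le|x|/2$, and $y(x)\to0$ as $x\to0$. Put $y(0)=0$.

Assigning the point $(1+y(x))(x,1)$ to the direction of $(x,1)$ defines a local peak selection $p$ that is continuous at $v$. The value of $J$ at this point is at least $|x|^2/2$, so $v$ is a strict local minimizer of $J\circ p$.

However, $J''(v)(h,h)=-2|h|^2$ on the plane $\mathbb C\times\{0\}$. Every subspace of codimension at most one meets this plane nontrivially. Since $X_i\le J''(w_i)$, conditions (1), (3) and (4) cannot all hold for $F=B$ and small $\varepsilon$.

## 4 An Application

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set with smooth boundary. Let $q\ge2$ and $b\in L^\infty(\Omega)$. Let $f:\mathbb R\to\mathbb R$ be nondecreasing, with $|f(s)|\le C(1+|s|^{q_1-1})$ for some $q_1\ge q$ below the critical Sobolev exponent. The example in [25, Section 4] is of this type. On $B=W_0^{1,q}(\Omega)$, the functional of (1.1) is
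$$J(w)=\mathcal E(w)-\int_\Omega j(w),\qquad\mathcal E(w)=\int_\Omega\Big(\frac1q|\nabla w|^q-bw\Big),\qquad j(s)=\int_0^sf .$$
Here $\mathcal E$ is $C^2$ and $J$ is locally Lipschitz. By [3], a Clarke critical point $u$ satisfies
$$\xi:=-\Delta_qu-b\in[f(u-),f(u+)]\quad\text{a.e.}\tag{4.1}$$
The standard $L^\infty$ estimate for subcritical growth, together with [18], gives $u\in C^1(\overline\Omega)$. In particular, $L\subset C^1(\overline\Omega)$ whenever $L$ is spanned by previously found critical points, as in the algorithm of [25].

Put $\bar f(s)=\frac12(f(s-)+f(s+))$. Interior values do occur in (4.1). For example, take $q=2$, let $u\in C_c^\infty(\Omega)$ be equal on some ball to a jump point of $f$, and put $b=-\Delta u-\bar f(u)$. Then $u$ is Clarke critical with $\xi=\bar f(u)$.

**Theorem 4.1.** *In this setting, let $L\subset C^1(\overline\Omega)$ with $k=\dim L+1<\infty$, and let $u=p(v)$ satisfy the hypotheses of Theorem 2.1. Then there is a set $\Sigma\subset\Omega$ of at most $k$ points such that:*

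1. *$\xi\in BV_{\rm loc}(\Omega\setminus\Sigma)$, and the measure $\mathfrak m=|\nabla u|^{-1}|D\xi|$, with $1/0=+\infty$, is locally finite on $\Omega\setminus\Sigma$;*
2. *every $(k+1)$-dimensional subspace of $C_c^\infty(\Omega)$ contains $\varphi\ne0$ with*
$$\int_{\Omega\setminus\Sigma}\varphi^2\,d\mathfrak m\le\mathcal E''(u)(\varphi,\varphi);$$
3. *$-\Delta_qu-b\in\{f(u-),f(u+)\}$ a.e. in $\Omega$.*

*Proof.* By Remark 2.1(c), $u$ is Clarke critical. So (4.1) holds and $Y=L+\mathbb Ru\subset C^1(\overline\Omega)$.

For $w\in C^1(\overline\Omega)$ and $\varphi\in C_c^\infty(\Omega)$, call a field $Z\in C_c^1(\Omega;\mathbb R^N)$ *admissible for $(w,\varphi)$* if $|Z||\nabla w|<\varphi^2$ on $\operatorname{supp}Z$. For fixed $Z$, this property persists under small $C^1$ changes of $w$ and $\varphi$.

*Step 1: subjets.* Let $F\subset B\cap C^1(\overline\Omega)$ be finite-dimensional and let $(\zeta,X)$ be a subjet of $J|_F$ at $w$. Convexity of $j$ gives $J(w+h)\le J(w)+\mathcal E'(w)h-\int\bar f(w)h+o(\|h\|)$. Comparing with Definition 1.2, we get
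$$\langle\zeta,h\rangle=\mathcal E'(w)h-\int_\Omega\bar f(w)h\qquad(h\in F).\tag{4.2}$$
We claim that for $\varphi\in F\cap C_c^\infty(\Omega)$ and $Z$ admissible for $(w,\varphi)$,
$$X(\varphi,\varphi)\le\mathcal E''(w)(\varphi,\varphi)-\int_\Omega\bar f(w)\operatorname{div}Z.\tag{4.3}$$

For $t>0$ put
$$d_t=\frac{j(w+t\varphi)+j(w-t\varphi)-2j(w)}{t^2}=\frac1{t^2}\int_{\mathbb R}\big(t|\varphi|-|w-s|\big)^+df(s).$$
Definition 1.2 gives $X(\varphi,\varphi)\le\mathcal E''(w)(\varphi,\varphi)-\limsup_{t\downarrow0}\int_\Omega d_t$.

Let $S(y)=\int_{-\infty}^y(1-|z|)^+dz$, and let $I$ be a compact interval containing the range of $w$. On $\{\varphi\ne0\}$ define
$$y_{t,s}=\frac{w-s}{t|\varphi|},\qquad\theta_t=\int_IS(y_{t,s})\,df(s).$$
As $t\downarrow0$, $\theta_t$ converges pointwise and boundedly to $\bar f(w)$ minus a constant. Also
$$\nabla\theta_t=\int_IS'(y_{t,s})\Big(\frac{\nabla w}{t|\varphi|}-y_{t,s}\frac{\nabla\varphi}{\varphi}\Big)df(s).$$
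By admissibility, the first term contributes at most $d_t$ to $|Z\cdot\nabla\theta_t|$. The second term tends to zero pointwise and boundedly on $\operatorname{supp}Z$, since $yS'(y)$ vanishes at $y=0$ and for $|y|\ge1$. Integration by parts therefore gives $\int\bar f(w)\operatorname{div}Z\le\liminf_{t\downarrow0}\int d_t$. This proves (4.3).

*Step 2: passage to the limit.* Let $E\subset C_c^\infty(\Omega)$ have dimension $k+1$. Choose increasing finite-dimensional spaces $F_l\subset B\cap C^1(\overline\Omega)$ that contain $Y+E$ and have dense union in $B$. Apply Theorem 2.1 in $F_l$, with $\varepsilon_l\to0$ so small that its points $w_i^l$ are within $1/l$ of $u$ in $C^1(\overline\Omega)$.

The functions $\xi_l=\sum_i\lambda_i^l\bar f(w_i^l)$ are bounded in $L^\infty$. By (4.2) and Theorem 2.1(2), they converge weak* to $\xi$. By Theorem 2.1(4), there are $\varphi_l\in E\cap W_l$ of norm one. Along a subsequence, $\varphi_l\to\varphi\ne0$ in $E$.

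A field $Z$ admissible for $(u,\varphi)$ is admissible for every $(w_i^l,\varphi_l)$ when $l$ is large. Average (4.3) with the weights $\lambda_i^l$, use Theorem 2.1(3), and let $l\to\infty$. This gives
$$\int_\Omega\xi\operatorname{div}Z\le\mathcal E''(u)(\varphi,\varphi).$$
For each $\tau>0$, this inequality applies to all $Z\in C_c^1(\{\varphi\ne0\};\mathbb R^N)$ with $|Z|\le\varphi^2/(|\nabla u|+\tau)$. Hence $\xi\in BV_{\rm loc}(\{\varphi\ne0\})$. Taking the supremum over $Z$ and then letting $\tau\downarrow0$, we obtain
$$\int_{\{\varphi\ne0\}}\frac{\varphi^2}{|\nabla u|}\,d|D\xi|\le\mathcal E''(u)(\varphi,\varphi).\tag{4.4}$$

Let $\Sigma$ be the set of points of $\Omega$ that have no neighborhood on which $\xi$ has bounded variation and $\mathfrak m$ is finite. Suppose $\Sigma$ contains $k+1$ points. Let $E$ be spanned by $k+1$ functions with disjoint supports, each nonzero at one of these points. Then the function $\varphi$ in (4.4) is nonzero at a point of $\Sigma$, which is impossible. This proves (1), and (4.4) gives (2).

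*Step 3: the equation.* The open set $\Omega'=\Omega\setminus\Sigma$ is connected because $N\ge2$. By (1), $|D\xi|$ is concentrated on the open set $O=\Omega'\cap\{\nabla u\ne0\}$. By the coarea formula for $BV$ functions [8, Chapter 5], for a.e. $s$ the indicator of $\{\xi>s\}$ belongs to $BV_{\rm loc}(\Omega')$, and its derivative is concentrated on $O$.

Let $a$ be a jump point of $f$, and take two such levels $s<s'$ in $(f(a-),f(a+))$. By (4.1), the set $A=\{s<\xi\le s'\}$ is contained in $\{u=a\}$ up to a null set. So $A\cap O$ is null. The derivative of $\mathbf 1_A$ thus vanishes on $O$, and hence on $\Omega'$. Therefore $A$ is null or has full measure. In the second case $u$ is constant, so $u=0\in L$, which is excluded.

It follows that $\xi\notin(f(a-),f(a+))$ a.e. Since $f$ has countably many jumps, (3) follows. ∎

**Remark 4.1.** On the regular part of a free boundary $\{u=a\}$, the measure $\mathfrak m$ equals $(f(a+)-f(a-))|\nabla u|^{-1}\mathcal H^{N-1}$. This is the surface term in the second variation used by Monneau and Weiss [21] for minimizers of the unstable obstacle problem. Conclusions like (3) are known for minimizers, for instance from the dual variational principle of Ambrosetti and Badiale [2]. Theorem 4.1 gives both kinds of information at local minimax points, with no regularity assumption on the free boundary and no condition relating $b$ to the jumps of $f$.
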